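# Universality and Certification of Substitutes Valuations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A market sees an agent's valuation on $n$ items through value queries. Can the agent convince it that the valuation is substitutes, or at least agrees with a substitutes valuation on most bundles? We show that substitutes valuations encode arbitrary bounded-width CNF formulas of size $2^{n/2}/\mathrm{poly}(n)$, in a way that survives the alteration of an inverse polynomial fraction of the values. We deduce that an $r$-round interactive proof that accepts substitutes valuations, and rejects those at relative Hamming distance more than $n^{-70}$ from them, needs $2^{\Omega(n/r)}-n$ bits and queries. If subexponentially secure pseudorandom generators exist, it needs $2^{\Omega(n)}$ for any number of rounds. At distance $1/7$ the bound is $2^{n^c}$ for some $c>0$: unconditionally for up to $n^c$ rounds, and under the same assumption for any number.

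**Keywords:** substitutes, matroids, interactive proofs of proximity

## 1. BACKGROUND

A valuation on a set $\Omega$ of $n$ items is a monotone real function $v$ on bundles with $v(\emptyset)=0$. It is *substitutes* [11] if raising some prices never forces an item with unchanged price out of the demand. Many mechanisms rely on this property, so a market would like it guaranteed. Bing, Lehmann and Milgrom [3] obtained the guarantee from the form of a short description, an S- or H-presentation. They also remarked that no efficient way was known to check the property through an oracle. Their presentations miss some substitutes valuations, as do the richer ones considered later [14, 9].

A guarantee, however, need not be a description. The agent might answer challenges, and the market might spot-check the answers. We study the most general arrangement of this kind.

Changing one value can destroy the substitutes property, so we ask only for an approximate guarantee. A *substitutes function* is a substitutes valuation plus a constant. A valuation is *$\varepsilon$-far* if it differs from every substitutes function on more than $\varepsilon2^n$ bundles.

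**DEFINITION 1.** *An $\varepsilon$-check is a protocol between an agent who knows $v$ and a verifier who has private coins and a value oracle for $v$. Both have unlimited computing power. Let $\mathrm{acc}(v)$ be the largest acceptance probability the agent can achieve. We require $\mathrm{acc}(v)\ge2/3$ if $v$ is a matroid rank function, and $\mathrm{acc}(v)\le1/3$ if $v$ is $\varepsilon$-far. A round is a message from the verifier and a reply. The cost is the worst-case number of bits exchanged plus queries made.*

Matroid rank functions are substitutes, so lower bounds for checks apply to protocols that accept all substitutes valuations. An agent with a short S- or H-presentation needs just one cheap round: she sends it, and the verifier compares it with $v$ on $O(1/\varepsilon)$ random bundles. Theorems 4 and 5 give the lower bounds for the whole class stated in the abstract. They rest on a universality result, Theorem 3.

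The closest earlier work concerns testing without an agent. Submodularity can be tested with $(1/\varepsilon)^{O(\sqrt n\log n)}$ queries [18], and Palit and Yoshida [15] showed that $2^{\Omega(\sqrt n)}$ are needed. By Theorem 4, at distance $n^{-70}$ the substitutes property is harder with any constant number of rounds than submodularity is with none. In $\ell_p$ distance, bounded substitutes valuations can be tested with a constant number of queries [4].

Checks are interactive proofs of proximity [17]. Lower bounds for such proofs have been obtained for specially designed languages, by simulating the protocol with a circuit [17, 10, 8]. We borrow that method, with pseudorandom generators as in [10] and counting modulo 3 as in [8]. It does not apply directly, because the substitutes property is a conjunction of local conditions, which such a circuit can verify. We first erase a rarely queried part of the valuation, in the spirit of Fortnow and Sipser [6].

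We use the following standard facts [7, 12]. Substitutes functions are submodular, and remain substitutes when some items are fixed as present or absent. Among bundles of a given size, a bundle that no single exchange improves is a maximizer, and the maximizers are the bases of a matroid. The same exchange criterion holds for a linear function on the bases of a matroid.

Throughout, $n$ is large. The *distance* between two sets is the size of their symmetric difference. A *square* has a bottom $x$, sides $x+a$ and $x+b$, and a top $x+a+b$. Its *slack* for a function is the sum on the sides minus the sum on the bottom and top. Brackets $[\cdot]$ denote indicators.

## 2. W-PRESENTATIONS

We present valuations by wiring diagrams. Let $n=2k$, $m=\lfloor k/2\rfloor$ and $\Omega=X\cup Z$ with $|X|=|Z|=k$. Intuitively, the part of a bundle in $X$ points to a place in a diagram, and the part in $Z$ selects one of many states of that diagram. The bundle loses a unit of value if the place is switched on in that state.

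For set families $\mathcal A,\mathcal B$, put $d_{\rho,\mathcal A,\mathcal B}(x)=1$ if $|x|\le\rho$ and $x$ contains a member of $\mathcal A$, or if $|x|\ge\rho$ and $x$ lies in a member of $\mathcal B$. Otherwise put $d_{\rho,\mathcal A,\mathcal B}(x)=0$.

**LEMMA 1.** *Let $\rho\ge2$, and let $\mathcal A$ and $\mathcal B$ consist of sets of sizes $\rho-1$ and $\rho+1$ respectively. Suppose that, for distinct sets within distance 4, two members of $\mathcal A$ have their union in $\mathcal B$, two members of $\mathcal B$ have their intersection in $\mathcal A$, and a member of $\mathcal A$ and a member of $\mathcal B$ are nested. Then $\min(|x|,\rho)-d_{\rho,\mathcal A,\mathcal B}(x)$ is a matroid rank function.*

*Proof.* The marginals are 0 or 1, and a square can have negative slack only if $d=1$ on a side. If the sides have size $\rho-1$, at most one has $d=1$, and then so does the top. Size $\rho+1$ is symmetric.

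If the sides $T$ and $T'=T-a+b$ have size $\rho$, the minimum contributes slack 1. It suffices to show that $d(T)=d(T')=1$ forces $d=1$ on the bottom or the top. If both sides contain members of $\mathcal A$, these either equal the bottom or have the top as their union. Two members of $\mathcal B$ are treated symmetrically. Finally, let $\alpha\subseteq T$ and $T'\subseteq\beta$ with $\alpha\in\mathcal A$, $\beta\in\mathcal B$. Then $\alpha\setminus\beta\subseteq\{a\}$, so $\alpha\subseteq\beta$. If $a\notin\alpha$, the bottom contains $\alpha$. Otherwise the top lies in $\beta$. ∎

Our diagrams have *lower nodes*, which are $(m-1)$-subsets of $X$, and *upper nodes*, which are $(m+1)$-subsets. A *wire* joins a lower node to an upper node containing it. Its *label* is their two-element difference. There are two local shapes.

- A *star* is an upper node with at most three paths of wires, its *legs*, starting there.
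- A *junction* has sets $P$ and $Q=P\cup\{e\}\cup E$ of sizes $m-2$ and $m+2$. Its *inputs* are the nodes $A=P+e$ and $B=P\cup E$. Its *outputs* are the nodes $B'=P\cup E'$ and $A'=Q\setminus E''$, where $E'\subseteq X\setminus Q$ and $E''\subseteq P$ have three elements each. One leg starts at each of these four *ports*.

In either shape the labels are pairwise disjoint, and in a junction they avoid $e,E,E',E''$. A *diagram* is a collection of nodes, wires and junctions that, within distance 20 of any set, is part of one shape.

Let $\mathcal S$ and $\mathcal U$ be its lower and upper nodes. Let $\mathcal V$ consist of the unions of two upper nodes with a common neighbour, and $\mathcal W$ of the intersections of two lower nodes with a common neighbour.

Within a shape, the distance between two nodes is twice the number of wires between them, plus the distance between two ports if the route crosses the junction. The latter is 4 for $(A,B)$, $(A,B')$ and $(A',B)$, and at least 6 otherwise. A member of $\mathcal V$ or $\mathcal W$ arises from a node by toggling the labels of two of its wires. Since labels are disjoint, we obtain the following.

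- **(G1)** Distinct nodes within distance 4 are adjacent, have a common neighbour, or form one of these three pairs of ports.
- **(G2)** An upper node within distance 4 of a member of $\mathcal V$ lies in it. Distinct members of $\mathcal V$ within distance 4 intersect in an upper node.
- **(G3)** At a junction, the upper nodes $U$ with $|P\setminus U|\le1$ are $B$, $B'$ and the neighbour of $A$, and they contain $P$. If $S\ne A$ is a lower node with $|P\setminus S|\le2$, then $|P\setminus S|=2$ and $P\cup S$ is a neighbour of $S$. If $W\in\mathcal W$ and $|W\setminus P|\le1$, then $W\setminus P=\{e\}$.

The *mirror* statements also hold. They are obtained by reversing inclusions and exchanging lower with upper, $\mathcal V$ with $\mathcal W$, $P$ with $Q$, $A$ with $B$, and $A'$ with $B'$.

By (G1), (G2) and Lemma 1, the functions
$$R_0(x)=\min(|x|,m-2)-d_{m-2,\mathcal W,\mathcal S}(x),\qquad R_1(x)=\min(|x|,m+2)-d_{m+2,\mathcal U,\mathcal V}(x)$$
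are matroid rank functions on $X$. Write $d_0,d_1$ for the subtracted terms and put $g=R_1-R_0$. On sets of sizes $m-3,\dots,m+3$, the function $g$ equals
$$d_0,\quad d_0,\quad 1+d_0,\quad 2,\quad 3-d_1,\quad 4-d_1,\quad 4-d_1.$$
It is 0 on smaller sets and 4 on larger ones. Its marginals are 0 or 1.

A *state* switches each node on or off, equally at both ends of every wire. At a junction, $P$ is on if $A,B,B'$ are, and $Q$ is on if $A,B,A'$ are. Let $\mathcal A$ consist of the lower nodes and sets $P$ that are on, and $\mathcal B$ of the upper nodes and sets $Q$ that are on. Put $s=d_{m,\mathcal A,\mathcal B}$, and call any $x\subseteq X$ on if $s(x)=1$.

The state is *legal* if every junction obeys two rules:

- if both inputs are on, some output is on;
- if exactly one input is on, no output is on.

**LEMMA 2.** *(i) In every state, sets that are on have $g\in\{1,2,3\}$. For $x'=x+a$, we have $s(x)=s(x')$ if $g(x)=g(x')$. We have $s(x)\le s(x')$ if $g$ goes from 1 to 2, and $s(x)\ge s(x')$ if it goes from 2 to 3.*

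*(ii) In a legal state, suppose a square has $g$-values $i,i+1,i+1,i+2$ and both its sides are on. Then $i=1$, and its bottom or top is on.*

*Proof.* We omit mirror cases.

(i) The sets of size below $m$ that are on are lower nodes, with $g=2$, and sets $P$ and $P+a\ne A$, with $g=1$. Their supersets of size at most $m$ are on. It remains to show that $x$ is on when $x'$ is on, $|x'|\le m$ and $g(x)=g(x')$.

Let the common value be 1, so that $d_0(x)=1$. By (G3), $P$ contains no member of $\mathcal W$, so $x'=P+b$ with $b\ne e$. This set contains no member of $\mathcal W$ either. Hence $x$ lies in a lower node, which must be $A$, and $x=P$.

Let the common value be 2. Then $x$ is a lower node and $|x'|=m$. A lower node inside $x'$ equals $x$, and an upper node containing $x'$ is adjacent to $x$. If $x'$ contains $P$, then $x=A$. If $x'$ lies in $Q$, then $x$ is $A$, $A'$ or the neighbour of $B$. So whichever set switches $x'$ on, $x$ is on too.

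(ii) If both sides had $g=1$, they would contain the same $P$. The bottom would then be $P$, contradicting $i=0$. Likewise $i\ne2$. So the sides have $g=2$, and by (G1) they are $m$-sets $T$ and $T'=T-a+b$.

Suppose both contain members of $\mathcal A$. If they contain a common member, the bottom is on. Otherwise, by (G1) and (G3), the top is a neighbour of a lower node that is on.

Suppose instead that $\alpha\subseteq T$ and $T'\subseteq\beta$ with $\alpha\in\mathcal A$, $\beta\in\mathcal B$. If $\alpha\subseteq\beta$, conclude as in Lemma 1. Otherwise $\alpha\setminus\beta=\{a\}$. By (G1) and (G3), $(\alpha,\beta)$ is one of the three pairs of ports, and $a=e$. If $\alpha=A$, the bottom contains $P$. If $\beta=B$, the top lies in $Q$. Legality switches on $P$ or $Q$ for the pair $(A,B)$, switches on $P$ for $(A,B')$, and switches on $Q$ for $(A',B)$. ∎

Fix a family $\mathcal Z$ of $m$-subsets of $Z$, called *addresses*, at pairwise distance at least 6. A greedy choice gives $|\mathcal Z|\ge2^k/k^5$.

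**DEFINITION 2.** *A W-presentation is a diagram with a state $s_z$ for each address $z$. For $x\subseteq X$ and $y\subseteq Z$, put $\sigma(x,y)=1$ if some address $z$ has $s_z(x)=1$ and one of the following holds:*

- *$y=z$;*
- *$y$ is $z$ plus one item, and $g(x)=1$;*
- *$y$ is $z$ minus one item, and $g(x)=3$.*

*Otherwise put $\sigma(x,y)=0$. The W-valuation presented is*
$$v(x\cup y)=\min(|y|,m+2)+R_0(x)+h_y(x),$$
$$h_y(x)=\min\big(g(x),\max(0,m+2-|y|)\big)-\sigma(x,y).$$

Without $\sigma$, the functions $R_0+h_y$ are the classical Higgs lifts between $R_0$ and $R_1$.

**THEOREM 1.** *Every W-valuation has marginals 0 or 1. If all its states are legal, it is a matroid rank function.*

*Proof.* For $a\in Z\setminus y$, the function $h_y-h_{y+a}$ is zero, or is some $[g\ge i]$, or is one of the following with $s=s_z$ for an address $z$:
$$[g\ge1]-s[g=1],\qquad [g\ge2]+s[g=1],\qquad [g\ge2]-s[g\in\{2,3\}],$$
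$$[g\ge3]+s[g\in\{1,2\}],\qquad [g\ge3]-s[g=3],\qquad [g\ge4]+s[g=3].$$
Each takes values 0 and 1 and is nondecreasing, by Lemma 2(i). This settles the marginals in $Z$, and the squares with one item in each of $X$ and $Z$. Since $h_Z=0$ and $h_\emptyset=g$, both $h_y$ and $g-h_y$ are nondecreasing, and so have marginals 0 or 1. The same then holds for
$$R_0+h_y=R_1-(g-h_y).\tag{1}$$

For squares within $Z$, fix $x$. Up to a constant, $v$ equals $\min(|y|,m+2-g(x))-\sigma(x,y)$. If $g(x)$ is 1 or 3, Lemma 1 applies with one family empty. If $g(x)=2$, then $\sigma$ is supported on $m$-sets, no two of which are sides of one square, and the slack of the minimum suffices. Otherwise $\sigma=0$.

Finally, let the states be legal and suppose a square within $X$ has negative slack. By (1), $h_y$ has negative slack and $g-h_y$ has positive slack. Their values must be of the forms $c,c,c,c+1$ and $c',c'+1,c'+1,c'+1$. Thus $g$ takes values $i,i+1,i+1,i+2$.

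The minimum in the definition of $h_y$ has nonnegative slack on such a square, and $h_y$ agrees on the two sides. So $\sigma=1$ on both sides. By Lemma 2(ii), $i=1$, whence $y$ is an address, and $\sigma=1$ on the bottom or top. The minimum now has slack 1 and $\sigma$ has slack at most 1, a contradiction. ∎

## 3. RIGIDITY

A substitutes function close to a W-valuation may disobey the diagram in a few places. The next theorem says that these places are the same for all addresses.

**THEOREM 2.** *Let $v$ be a W-valuation whose diagram has at most $2^k/k^3$ nodes. Suppose $v$ is not $\varepsilon$-far, where $\varepsilon\le n^{-4}$. Then all but $O(\varepsilon n2^k)$ nodes can be declared* sound, *and for each address some nodes can be declared* lit, *so that:*

1. *for every address, a wire with sound ends has both or neither lit;*
2. *for every address, a junction with sound ports and both inputs lit has a lit output;*
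3. *lit differs from on for at most $\varepsilon n2^n$ pairs of an address and a lower node.*

*Proof.* Let the substitutes function $u$ differ from $v$ on at most $\varepsilon2^n$ bundles. Call $T$ a *$v$-basis* if $|T|=v(T)=2m$. No $v$-basis has more than $m+2$ items in $X$ or in $Z$. Those with $m+2$ items in $Z$ are the unions of a basis of $R_0$ with any $(m+2)$-subset of $Z$. Those with $m+2$ items in $X$ are the unions of a basis of $R_1$ with any $(m-2)$-subset of $Z$.

Each node accounts for $O(k)$ non-bases of $R_0$ and $R_1$, so both kinds number $\Omega(2^n/n)$. Each kind therefore has a member such that $u=v$ on it and on all its single exchanges.

By the exchange criterion, the maximum of $u$ on $2m$-sets is $2m$. Its maximizers are the bases of a matroid $M$, in which, by the same criterion, $X$ and $Z$ both have rank $m+2$. Let $R_0'$ and $R_1'$ be the rank functions of $M/Z$ and $M|X$.

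The bases of $M$ with $m+2$ items in $Z$ are exactly the unions of a basis of $M/Z$ with a basis of $M|Z$. They differ from the corresponding $v$-bases in at most $\varepsilon2^n$ sets. Hence at least half of the $(m+2)$-subsets of $Z$ are bases of $M|Z$, and only $O(\varepsilon n2^k)$ sets are bases for exactly one of $R_0,R_0'$. The same holds for $R_1,R_1'$.

Declare a node sound if none of these exceptional sets is within distance 10 of it. Each exceptional set affects $O(1)$ nodes.

Let $x$ be a sound node, or the set $P$ or $Q$ of a junction with sound ports. Some basis of $R_i$ within distance 6 of $x$ meets $x$ in $R_i(x)$ elements. This set and its single exchanges have the same status for $R_i'$ as for $R_i$. The exchange criterion gives $R_i'(x)=R_i(x)$.

For an address $z$, put $N(x)=\mathrm{rank}_M(x\cup z)-m$. Declare a lower node lit if $N\le m-2$, and an upper node lit if $N\le m-1$. For $x\subseteq x'$, submodularity gives
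$$R_0'(x')-R_0'(x)\le N(x')-N(x)\le R_1'(x')-R_1'(x).\tag{2}$$
Along a wire with sound ends both bounds equal 1. This proves 1.

If $A$ and $B$ are lit, then $N(P)+N(Q)\le N(A)+N(B)\le2m-3$. So $N(P)\le m-3$ or $N(Q)\le m-1$. By (2), $N(B')\le N(P)+2$ and $N(A')\le N(Q)-1$. This proves 2.

A lower node $S$ is lit exactly when $S\cup z$ lies in no basis of $M$. By Definition 2 and Lemma 2(i), it is on exactly when $S\cup z$ lies in no $v$-basis. So each discrepancy gives a bundle, consisting of $S\cup z$ and one more item, on which $u\ne v$. A bundle arises at most $n$ times. This proves 3. ∎

## 4. UNIVERSALITY

Wires copy truth values, and a junction enforces a clause with two negative and two positive literals. We now show that there is room in $X$ for almost all of any network of these parts.

**LEMMA 3.** *Let $G$ be a simple graph with at most $2^k/k^{60}$ edges. Suppose its vertices are stars, of degree at most 3, and pairwise nonadjacent junctions, each with four edges assigned to its ports. After deleting an $O(1/k)$ fraction of the edges, and the junctions incident to them, $G$ is realized by a diagram in which each edge is a path of between 2 and $k$ wires.*

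*Proof.* Give each vertex an independent, uniformly random *core*. For a star this is an upper node. For a junction it consists of $P$, $Q$, the ports, and one wire leaving each lower port, with labels as the shape requires. Each leg then continues from an upper node. The sets of a core differ in at most 14 *special* elements.

To join upper nodes $U$ and $U'$, list $U\setminus U'$ for removal and $U'\setminus U$ for addition, in random orders. If the lists have odd length, take a random element outside $U\cup U'$ and put it first among the additions and last among the removals. Alternately remove two elements and add two. Regard both cores as part of the edge.

An edge *fails* in any of the following cases.

(a) One of the four Venn regions of $U,U'$ has fewer than $k/5$ elements. Then no path is drawn. This has exponentially small probability.

(b) At one of its ends, the labels on the first 1000 wires of the paths leaving the core meet each other or a special element. This has probability $O(1/k)$.

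(c) One of its nodes is within distance 50 of a node of another edge, and the two nodes are not both within 1000 wires of a shared core.

To bound (c), consider first two edges with no common vertex. They are independent, and their laws are invariant under permutations of $X$. So two given nodes are within distance 50 with probability $O(k^{51}2^{-k})$. Summing over nodes and over the other edges gives $O(k^{-7})$.

For edges with a common vertex, take a node more than 1000 wires from the shared core, and condition on the other edge. The node omits between 400 and $0.31k$ of the nonspecial elements of the core's upper node. Its law is invariant under permutations of those nonspecial elements, so no value has probability above $k^{-100}$. The union bound again gives $O(1/k)$.

Delete the failed edges. Delete also every junction incident to one, together with its other edges. For some outcome this removes an $O(1/k)$ fraction of the edges.

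On a surviving path no element is toggled twice, except the extra element, which is toggled at the two ends. With (b) and (c), this shows that the surviving nodes within distance 20 of any set lie in one shape. ∎

A formula below is a list of clauses, possibly with repetitions. The *weighted distance* between two assignments is the fraction of literal occurrences on which they differ.

**THEOREM 3.** *Fix $\ell$ and $\gamma>0$, and let $n=2k$ be large. Let $\Phi$ be a CNF formula with at most $2^k/k^{61}$ clauses, each having between 1 and $\ell$ literals. To every list $\alpha=(\alpha_z)_{z\in\mathcal Z}$ of assignments one can associate a valuation $v_\alpha$ such that:*

1. *the value of each bundle depends on $O(1)$ fixed variables of one $\alpha_z$;*
2. *if every $\alpha_z$ satisfies $\Phi$, then $v_\alpha$ is a matroid rank function;*
3. *if $v_\alpha$ is not $n^{-70}$-far, there is one set $F$, containing at most a $\gamma$ fraction of the clauses, such that all but a $\gamma$ fraction of the $\alpha_z$ are within weighted distance $\gamma$ of an assignment satisfying every clause outside $F$.*

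*Proof.* Repeat the clauses equally, so that their number $K$ is $\Theta(2^k/k^{61})$.

For a clause with $b$ literals, take variables $p_0,\dots,p_b$. Here $p_0$ is a variable TRUE and $p_b$ is a variable FALSE, both shared by all clauses, and the others are new. Create one junction for the $j$th literal:

- for a positive literal $\xi$, its inputs are $p_{j-1},p_{j-1}$ and its outputs are $\xi,p_j$;
- for a negative literal $\neg\xi$, its inputs are $p_{j-1},\xi$ and its outputs are $p_j,p_j$.

Following [16], represent each variable by an expander, its *cable*. For a variable used at $t$ ports, take a cubic graph on $\Theta(t)$ vertices whose edge expansion is at least an absolute constant. Subdivide $t$ of its edges and join the new vertices to the ports. All cable vertices are stars. The resulting graph has $O(K)$ edges. Apply Lemma 3.

Extend each $\alpha_z$ by giving TRUE and FALSE their named values, and making each intermediate $p_j$ true exactly when the first $j$ literals are false. Switch on the cables of true variables and their legs. This defines a W-valuation $v_\alpha$, and 1 holds because each set is comparable with $O(1)$ nodes and junction sets. If a clause is satisfied, the rule defining $p_j$ also holds for $j=b$, and its junctions are legal. Theorem 1 gives 2.

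For 3, apply Theorem 2. Call an edge *broken* if it was deleted or contains an unsound node. There are $o(K)$ broken edges. After removing them, call a component of a cable *main* if it has more than half of the cable's vertices. By expansion, only $o(K)$ vertices lie outside main components. Put a clause in $F$ if one of its junctions has a broken edge or is attached outside a main component. Then $|F|=o(K)$.

Define $\alpha_z'$ on each variable by whether its main component is lit. If there is none, keep the value of $\alpha_z$. Changing a variable used at $t$ ports causes $\Omega(t)$ discrepancies between lit and on. There are at most $n^{-69}2^n=o(K|\mathcal Z|)$ discrepancies in all.

So for all but $o(|\mathcal Z|)$ addresses the weighted distance is $o(1)$, and TRUE and FALSE, each used at least $K$ times, keep their values. For such an address, suppose $\alpha_z'$ violates a clause outside $F$. Its junctions force $p_1,\dots,p_b$ to be true in turn, although $p_b$ is FALSE. ∎

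## 5. CHECKS

We use the following standard hypothesis only where it is named.

**(PRG)** For some $\delta>0$ there is a polynomial-time generator from $\kappa$ to $2\kappa$ bits whose output, for all large $\kappa$, no circuit of size $2^{\kappa^\delta}$ distinguishes from uniform with advantage $2^{-\kappa^\delta}$.

**THEOREM 4.** *There is $c>0$ such that, for large $n$, every $n^{-70}$-check with $r\ge1$ rounds has cost at least $2^{cn/r}-n$. Under (PRG), every $n^{-70}$-check has cost $2^{\Omega(n)}$, whatever its number of rounds.*

In particular, polynomial cost requires $\Omega(n/\log n)$ rounds unconditionally.

The idea is to store, at each address, many strings together with proofs that they belong to some language. The verifier will not notice if one proof per address is erased. The agent must then vouch for the unproved strings through the conversation alone.

We need two published results.

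- **Assignment testers** [2, 5]. There is $\eta>0$ such that every circuit $\phi(u)$ has a 3CNF formula $\Psi(u,\pi)$ of polynomial size with the following properties. If $\phi(u)=1$, some $\pi$ satisfies $\Psi$. If $u$ has relative distance at least $\theta$ from every accepted input, every $\pi$ violates at least an $\eta\theta$ fraction of the clauses.
- **Expander codes** [19]. There is $\lambda>0$ such that, for every large even $L$, some binary linear code of length $L$ is defined by $L/2$ parity equations of bounded size with the following property. For every set $J$ of at most $\lambda L$ positions, at least $|J|$ equations meet $J$ exactly once. In particular, the relative distance of the code is at least $\lambda$.

**LEMMA 4.** *For every $a$ there is $\beta>0$ with the following property. Let $n=2k$ be large and $\mu=2\lfloor2^{\beta n}\rfloor$. Let $\mathcal L\subseteq\{0,1\}^\mu$ be recognized by a circuit of size $\mu^a$ using a witness of at most $\mu$ bits, and let $\mathcal D$ be a distribution on $\mathcal L$. There is a random map from lists $\zeta=(\zeta_z)_{z\in\mathcal Z}$ of $\mu$-bit strings to valuations $v[\zeta]$ such that:*

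1. *for each outcome of the map, each value depends on $O(1)$ affine functions of $\zeta$ over $\mathbb F_2$;*
2. *if no $\zeta_z$ is in $\mathcal L$, then $v[\zeta]$ is $n^{-70}$-far;*
3. *if the $\zeta_z$ are drawn independently from $\mathcal D$, every check of cost at most $\sqrt\mu$ has $\mathrm{acc}(v[\zeta])\ge1/2$ with probability at least $0.3$.*

*Proof.* Let $\mathrm{Enc}$ linearly encode $\mu$ bits in $2\mu$ bits with relative distance $\lambda$. Let $\Psi$ be an assignment tester for the circuit that accepts an encoding of a member of $\mathcal L$ together with its witness.

Take an expander code of length $L=4\mu^2$, and disjoint groups $I_1,\dots,I_\mu$ of $2\mu$ positions each, all inside one information set. Any $\mu$ strings, called *blocks*, linearly determine a codeword carrying their encodings on these groups.

The formula $\Phi$ consists of the parity equations, written as clauses, and a copy $\Psi_i$ of $\Psi$ on each $I_i$. The witness and proof variables of $\Psi_i$ are *private* to it. Repeat one of the two kinds of clauses equally, so that each kind makes up at least a third of $\Phi$. For small $\beta$ we have $\mu\le|\mathcal Z|$, and Theorem 3 applies. We take $\gamma$ to be a sufficiently small constant.

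Number the addresses, choose a uniform shift $i_0$, and let $i_z$ be $i_0$ plus the number of $z$, modulo $\mu$. At address $z$, let block $i_z$ be $\zeta_z$ and set its private variables to zero. Draw the other blocks from $\mathcal D$ and give their private variables satisfying values, chosen by a fixed rule from the block. Let $v[\zeta]$ be the resulting valuation. Property 1 follows from linearity.

For 3, all blocks are independent samples from $\mathcal D$. Give satisfying private values to the blocks $i_z$ as well. The result is a matroid rank function that is independent of $i_0$, and the agent has a strategy for it that succeeds with probability at least $2/3$.

Each query depends on $O(1)$ variables at one address, so the zeroing affects it for only $O(1)$ values of $i_0$. The same strategy therefore gives $\mathbb E\,\mathrm{acc}(v[\zeta])\ge2/3-O(\mu^{-1/2})\ge0.65$. This implies 3.

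For 2, suppose $v[\zeta]$ is not far. Take $F$ and the nearby assignments $\alpha_z'$ from Theorem 3, and discard the exceptional addresses. Call a parity equation *lost* if all copies of one of its clauses lie in $F$. There are $f=O(\gamma L)$ lost equations.

Call a set of positions *admissible* if only lost equations meet it exactly once. Unions of admissible sets are admissible, and an admissible set of size at most $\lambda L$ has size at most $f$. The positions changed by any one $\alpha_z'$ form an admissible set of size $O(\gamma L)$. Adding these sets one at a time, we see that their union $J$ has size at most $f$.

For all but an $O(\gamma)$ fraction of the indices $i$, the set $J$ covers less than a $\lambda/2$ fraction of $I_i$, and $F$ covers less than an $\eta\lambda/4$ fraction of $\Psi_i$. The $i_z$ are evenly spread, so some remaining address has such an index $i=i_z$. Since $\zeta_z\notin\mathcal L$, the input that $\alpha_z'$ gives to $\Psi_i$ has relative distance at least $\lambda/4$ from every accepted input. So $\alpha_z'$ violates a clause outside $F$, a contradiction. ∎

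**LEMMA 5.** *Fix a check of cost $q$ with $1\le r\le q$ rounds. Let $v[\zeta]$ be valuations indexed by strings of a fixed length at most $2^n$, each value depending on $O(1)$ affine functions of $\zeta$. Some circuit with unbounded fan-in AND, OR and parity gates and negations, of depth $O(r)$ and size $2^{(q+n)^{O(1)}}$, outputs 1 when $\mathrm{acc}(v[\zeta])\ge1/2$ and 0 when $\mathrm{acc}(v[\zeta])\le1/3$.*

*Proof.* Encode every message in $O(q)$ bits. A deterministic strategy of the agent is then a table of $2^{O(q^2)}$ bits. As in [13], the Chernoff and union bounds give a list of $2^{O(q^2+n)}$ coin sequences that reproduces the acceptance probability within $0.01$, for all strategies and all $\zeta$.

For a full transcript $\tau$, let $N(\tau)$ count the listed sequences on which the verifier, given the agent's part of $\tau$, produces $\tau$ and accepts. For each sequence, this event is computed by a decision tree of depth $O(q)$ in parities of $\zeta$, and hence by a constant-depth circuit of size $2^{O(q)}$. Extend $N$ to partial transcripts by summing over the verifier's next message and maximizing over the agent's. At the empty transcript, $N$ is the largest number of accepting sequences the agent can obtain.

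Write numbers in unary. Maxima are then ORs. Sums can be approximated within a factor $1+\theta$ in constant depth, by the following argument from [1].

To separate a fraction at most $p$ of ones among $H$ bits from a fraction at least $(1+\theta)p$, choose $h$ minimal with $(1+\theta)^h\ge8H$. Take an OR of $\lfloor p^{-h}/2\rfloor$ ANDs, each on $h$ independently chosen bits. It is true with probability at most $1/2$ in the first case, and false with probability at most $e^{-2H}$ in the second. So an AND of $H+1$ independent copies is correct on all such inputs for some outcome. For $p\ge1/(2H)$ its size is $2^{O(\log^2H/\theta)}$. Applying this to all thresholds gives the approximate sum in unary.

There are $r+1$ levels of sums. With $\theta=1/(10r+10)$ the total error is a factor below $1.11$, which suffices. ∎

*Proof of Theorem 4.* We may assume that $n$ is even, by ignoring one item. We may also assume that the cost $q$ satisfies $r\le q\le\sqrt\mu$, with $\mu$ as in Lemma 4.

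For the first claim, write elements of $\mathbb Z_3$ with two bits. Let $\mathcal L$ consist of the vectors in $\mathbb Z_3^{\mu/2}$ with sum zero, and let $\mathcal D$ be uniform. Given $u\in\{0,1\}^{\mu/2}$, let each $\zeta_z$ be $u$ plus an independent sample from $\mathcal D$. Once the samples are fixed, each bit of $\zeta$ depends on one bit of $u$.

By Lemmas 4 and 5, we obtain a random circuit that accepts $u$ with probability at least $0.3$ if 3 divides $\sum u_i$, and never accepts otherwise. For some outcome, an OR of $O(\mu)$ independent copies is correct on every $u$.

By Smolensky's theorem [20], a depth-$D$ circuit of this kind that decides divisibility by 3 of the sum of $\nu$ bits has size $2^{\Omega(\nu^{1/(2D)})}$. Hence $(q+n)^{O(1)}\ge\mu^{1/O(r)}$, which is the first claim.

For the second, let $\mathcal L$ and $\mathcal D$ be the image and the output distribution of the generator with $\kappa=\mu/2$. Pseudorandom lists are accepted with probability at least $0.3$. Uniform lists are accepted with probability at most $|\mathcal Z|2^{-\kappa}=o(1)$. Fix the random map and replace the strings one at a time. This gives a circuit of size $2^{(q+n)^{O(1)}}$ that distinguishes one output of the generator from uniform with advantage at least $2^{-n}$. So $(q+n)^{O(1)}\ge\kappa^\delta$. ∎

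## 6. CONSTANT DISTANCE

The small distance in Theorem 4 can be traded for a smaller exponent, by summing copies of a valuation on disjoint sets of items. As in [18, 15], we use the fact that changes to a modular function must spread if the result is to be submodular.

**LEMMA 6.** *Let $f$ be a $\delta$-far valuation on $s$ items. Put $L=\lceil5s/\delta\rceil$ and $t=10^4L^2$. The sum $v$ of $t$ copies of $f$ on disjoint groups of items is $1/7$-far.*

*Proof.* Let $u$ be a substitutes function and put $\Delta=u-v$. Call a bundle *bad* if $\Delta\ne0$ on it, and let $\theta$ be the fraction of bad bundles. When all groups but one are fixed, at least a $\delta$ fraction of the remaining bundles are bad.

Start from a uniform bundle $T$. Repeat $L$ times: pick a uniform item and resample its membership. Let $\Pi$ be the transition operator, which is positive semidefinite.

Suppose $\varphi$ vanishes on bad bundles. With all groups but one fixed, the Cauchy–Schwarz inequality gives $\mathrm{Var}\,\varphi\ge\delta\,\mathbb E\varphi^2$. The Poincaré inequality on each group then gives $\langle\varphi,(I-\Pi)\varphi\rangle\ge(\delta/s)\|\varphi\|^2$. Hence the walk avoids bad bundles with probability at most $(1-\delta/s)^L<0.007$.

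Let $D$ be the set of picked items. The walk stays in the *box* of bundles between $T\setminus D$ and $T\cup D$. Given the box, $T$ is uniform in it.

The picks lie in distinct groups except with probability below $0.001$. Removing or adding a random item moves the uniform distribution by at most $1/(2\sqrt{st})$ in total variation. So the bottom or top of the box is bad with probability at most $2\theta+0.01$.

Now fix a box that contains a bad bundle, whose picks lie in distinct groups, and whose bottom and top are not bad. On it $v$ is modular, so $\Delta$ is submodular. Let $\bar T$ be the corner opposite $T$.

If $\Delta$ is modular on the box, it is nonzero on at least half of it. Otherwise some pair of items spans a square with positive slack. With probability $1/2$, $T$ contains exactly one item of that pair. In that case $\Delta(T)+\Delta(\bar T)>0$, since equality would make $\Delta$ additive across the partition of $D$ defined by $T$.

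Either way, $T$ or $\bar T$ is bad with conditional probability at least $1/2$. Both are uniform bundles, so boxes of this kind have probability at most $4\theta$. Altogether $1\le0.018+6\theta$, and $\theta>1/7$. ∎

**THEOREM 5.** *There is $c>0$ such that, for large $n$, every $1/7$-check with at most $n^c$ rounds has cost at least $2^{n^c}$. Under (PRG), the same holds for any number of rounds.*

*Proof.* Apply Lemma 6 with $\delta=s^{-70}$ and $s=\Theta(n^{1/143})$ chosen so that $st\le n$. Pad with worthless items. Matroid rank functions are mapped to matroid rank functions, and each query costs $t$ queries to $f$. So a $1/7$-check of cost $q$ on $n$ items gives an $s^{-70}$-check of cost at most $tq$ on $s$ items, with the same rounds. Apply Theorem 4. ∎

The difficulty is not inherited from submodularity. Add $|T|(2n-|T|)$ to every W-valuation $v(T)$. All of them become submodular, and the substitutes ones remain substitutes, since the added term is a concave function of the size [12]. Theorem 2 compares values on bundles of one size only, so it is unaffected. Theorems 4 and 5 therefore also hold for protocols that accept all substitutes valuations and need only reject the far valuations that are submodular.

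We have not optimized the exponents. Whether (PRG) can be removed for protocols with many rounds remains open.
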